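# A short convergence proof for a nonlinear ADMM

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note concerns the nonlinear ADMM of Vũ and Papadimitriou [10] and its main convergence result, [10, Theorem 4.2]. Under the hypotheses of that theorem, we give a short proof of the convergence of the objective values, the summability of the residuals and both rates. The remaining assertion, that strong cluster points are stationary, is false as printed, because the algorithm allows summable primal step sizes. We prove it whenever these step sizes are not summable, and show by an example that this restriction is exact.

**Problem 1.1** The data are two real Hilbert spaces $\mathcal X$ and $\mathcal Y$, a vector $b\in\mathcal Y$, a differentiable mapping $c\colon\mathcal X\to\mathcal Y$, and three functions. The functions $f\colon\mathcal X\to\,]-\infty,+\infty]$ and $g\colon\mathcal Y\to\,]-\infty,+\infty]$ are proper, convex and lower semicontinuous. The function $h\colon\mathcal X\to\mathbb R$ need not be convex, and its gradient is Lipschitz continuous with constant $L_h>0$. The goal is to solve

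$$\min_{u\in\mathcal X}\ \varphi(u)=f(u)+h(u)+g(c(u)-b).\tag{1}$$

A point $\bar u$ is *stationary* if it satisfies the KKT conditions with some $\bar v\in\mathcal Y$:

$$c(\bar u)-b\in\partial g^*(\bar v)\quad\text{and}\quad-\nabla c(\bar u)^*\bar v\in\nabla h(\bar u)+\partial f(\bar u).\tag{2}$$

Here $g^*$ is the conjugate of $g$. We work with the assumption of [10].

**Assumption 1.2** The sets $Z\subset\mathcal X$, $Y\subset\mathcal Y$ and the constants $\kappa,\mu_c\ge0$, $\zeta>0$ satisfy the following.

1. Every subgradient of $g$ has norm at most $\kappa$.
2. $\nabla c$ has Lipschitz constant $\mu_c$, and $\|\nabla c(u)^*y\|\ge\zeta\|y\|$ for all $u\in Z$ and $y\in Y$ (uniform regularity).

## 2 Related Work and Contribution

The text of [10] states the theorem without proof, and we know of no published proof. Our points of comparison are therefore the analyses of the two families of methods that the algorithm combines.

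For nonconvex Lagrangian methods, Bolte, Sabach and Teboulle [4] and Boţ and Nguyen [5] bound dual increments by primal ones, using uniform regularity or surjectivity. They then show that the augmented Lagrangian, corrected by a term in the last increment, decreases for suitably tuned parameters. We borrow both the dual bound and the correction term. The tests in Step 3 below, which make such a bound available here, are those of [10].

Variable smoothing methods [3, 6, 7, 9] use a smoothing of the type in [8] with a vanishing parameter and a fixed center. Their analysis compares consecutive smoothed objectives. In [6, 7, 9] it gives the stationarity of the cluster points of a subsequence along which a stationarity measure vanishes. To reach every cluster point, we use a local form of the classical path-length argument for nonsummable step sizes; see Bertsekas and Tsitsiklis [2].

**Contribution:** We measure progress by $\varphi$ itself and use each smoothed objective within a single iteration only. Consequently we need no estimate of how the augmented Lagrangian changes with the multiplier or with the smoothing parameter, no lower bound on it, and no bound on the multipliers. The error made in returning to $\varphi$ carries a vanishing factor, so no constants have to be tuned. In particular, the requirements $\chi>\sqrt{48}$ and $\theta\gg1$ of [10] disappear, and its bound $2\chi/3$ on $\sigma_k/\sigma_{k+1}$ can be replaced by any constant. We use only textbook convex analysis [1].

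## 3 Algorithm

For $\beta>0$ and $(u,\dot y)\in\mathcal X\times\mathcal Y$, the smoothed composite term is

$$g_\beta(u,\dot y)=\sup_{y\in\mathcal Y}\Big(\langle c(u)-b\mid y\rangle-g^*(y)-\frac\beta2\|y-\dot y\|^2\Big).$$

As in [10], $\nabla g_\beta(\cdot,\dot y)$ is assumed throughout to have a Lipschitz constant $L_\beta$.

Put $a=c(u)-b$, $w=\operatorname{prox}_{\beta g}(a+\beta\dot y)$ and $y=\dot y+(a-w)/\beta$. Then $y\in\partial g(w)$, that is, $a-\beta(y-\dot y)\in\partial g^*(y)$, so the supremum is attained at $y$. Since $g^*(y)=\langle w\mid y\rangle-g(w)$,

$$g_\beta(u,\dot y)=g(w)+\langle a-w\mid y\rangle-\frac1{2\beta}\|a-w\|^2,\qquad\nabla g_\beta(\cdot,\dot y)(u)=\nabla c(u)^*y.\tag{3}$$

For the second formula, note that the first equals $g(w)+\frac\beta2\|y\|^2-\frac\beta2\|\dot y\|^2$. Up to a constant, this is the Moreau envelope of $g$ at $a+\beta\dot y$, whose gradient is $y$.

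By the Brøndsted–Rockafellar theorem, $\operatorname{Im}\partial g=\operatorname{dom}\partial g^*$ is dense in $\operatorname{dom}g^*$. Under Assumption 1.2, $\operatorname{dom}g^*$ thus lies in the closed ball of radius $\kappa$, and $g=g^{**}$ is finite and $\kappa$-Lipschitz. Hence $0\le g(a)-g(w)-\langle a-w\mid y\rangle\le2\kappa\|a-w\|$, and (3) gives

$$\frac1{2\beta}\|a-w\|^2\ \le\ g(a)-g_\beta(u,\dot y)\ \le\ 2\kappa\|a-w\|+\frac1{2\beta}\|a-w\|^2.\tag{4}$$

We now recall the method of [10]. Fix $\alpha\in\,]1/2,1[$, positive numbers $\sigma_0,\theta,\chi$, and starting points $u_0\in\operatorname{dom}f$, $\dot y_0\in\mathcal Y$. Write

$$\beta_k=(k+1)^{-\alpha},\qquad a_k=c(u_k)-b,\qquad A_k=\nabla c(u_k).$$

**Step 1: Primal step.** Choose $\gamma_k\in\,]0,1/(L_{\beta_k}+L_h)[$ and compute

$$\begin{cases}w_k=\operatorname{prox}_{\beta_kg}(a_k+\beta_k\dot y_k)\\ y_k^\star=\dot y_k+(a_k-w_k)/\beta_k\\ u_{k+1}=\operatorname{prox}_{\gamma_kf}\big(u_k-\gamma_k(\nabla h(u_k)+A_k^*y_k^\star)\big).\end{cases}$$

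**Step 2: Dual step.**

$$\begin{cases}z_{k+1}=\operatorname{prox}_{\beta_kg}(a_{k+1}+\beta_k\dot y_k)\\ \dot y_{k+1}=\dot y_k+(a_{k+1}-z_{k+1})/\sigma_k.\end{cases}$$

**Step 3: Dual parameter.** With $w_{k+1}$ and $y^\star_{k+1}$ given by the formulas of Step 1, set $\sigma_{k+1}=\tau$, where $\tau>0$ satisfies

$$\begin{cases}\tau\le\min\Big\{\dfrac{\zeta\beta_{k+1}}{\chi\|\dot y_k\|\mu_c\sqrt{\gamma_k}},\ \dfrac{\zeta\beta_{k+1}}{\chi\theta}\Big\}\\[3mm] \|A_k^*y_k^\star-A_{k+1}^*y_{k+1}^\star\|\le\dfrac{\theta}{\sqrt{\gamma_k}}\|u_{k+1}-u_k\|+\dfrac{\theta\beta_k\beta_{k+1}}{\tau}\\[3mm] \dfrac1{\beta_{k+1}}\|A_{k+1}^*\|\,\|a_{k+1}-w_{k+1}\|\le\dfrac{\zeta\beta_{k+1}}{\tau\chi\sqrt{\gamma_k}}\|u_{k+1}-u_k\|.\end{cases}\tag{5}$$

A quotient with zero denominator is read as $+\infty$. Like [10, Theorem 4.2], our result concerns an infinite run of these steps.

We have corrected three misprints of [10]. The inner product in $g_\beta$ is taken with $y$ rather than $\dot y$, and $x_k$ and $\gamma_{k1}$ in the theorem are read as $u_k$ and $\gamma_k$.

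## 4 Convergence Results

Denote the gradient mapping at iteration $k$ and the scaled step length by

$$G_k=\frac{u_k-u_{k+1}}{\gamma_k},\qquad d_k=\frac{\|u_{k+1}-u_k\|}{\sqrt{\gamma_k}}.$$

The hypotheses of [10, Theorem 4.2] correspond to $\rho=2\chi/3$ below.

**Theorem 4.1** *Consider an infinite run of the algorithm of Section 3. Let $\inf\varphi>-\infty$, and let Assumption 1.2 hold with $u_k\in Z$ and $\dot y_{k+1}-\dot y_k\in Y$ for all $k$. Let $\rho>0$ be such that $\sigma_k\le\rho\sigma_{k+1}$ for all $k$. Then the following hold.*

*(i) The sequence $(\varphi(u_k))_{k\in\mathbb N}$ converges, and*

$$\sum_{k\in\mathbb N}\Big(\frac1{2\beta_k}\|a_k-w_k\|^2+\frac1{\gamma_k}\|u_{k+1}-u_k\|^2\Big)<+\infty.$$

*(ii) We have $\min_{1\le k\le N}\|a_k-w_k\|^2/\beta_k=\mathcal O(1/N)$. If $(\gamma_k)_{k\in\mathbb N}$ is nonincreasing, then also $\min_{1\le k\le N}\|G_k\|^2=\mathcal O(1/(N\gamma_N))$.*

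*(iii) If $\sum_k\gamma_k=+\infty$, then every strong cluster point of $(u_k)_{k\in\mathbb N}$ is stationary.*

**Proof.** (i) We first bound the residual of the dual step. For $k\ge1$,

$$A_{k+1}^*(\dot y_{k+1}-\dot y_k)=(A_k-A_{k+1})^*\dot y_k+(A_{k+1}^*y^\star_{k+1}-A_k^*y_k^\star)+A_{k+1}^*(\dot y_{k+1}-y_{k+1}^\star)+A_k^*(y_k^\star-\dot y_k).$$

Set $t_k=\zeta\beta_k/(\chi\sigma_k)$. The first line of (5) says that $\mu_c\sqrt{\gamma_k}\|\dot y_k\|\le t_{k+1}$ and $\theta\le t_{k+1}$. The three lines of (5), followed by its last line at iteration $k-1$, therefore bound the norms of the four terms by

$$t_{k+1}d_k,\qquad t_{k+1}\Big(d_k+\frac{\chi\theta}{\zeta}\beta_k\Big),\qquad t_{k+1}d_k,\qquad t_kd_{k-1}.$$

By uniform regularity, the left-hand side has norm at least $\zeta\|a_{k+1}-z_{k+1}\|/\sigma_k$. Since $\sigma_kt_k=\zeta\beta_k/\chi$ and $t_{k+1}\le\rho t_k$, we obtain

$$\|a_{k+1}-z_{k+1}\|\le C\beta_ks_k,\qquad\text{where}\quad s_k=\sqrt{d_k^2+d_{k-1}^2+\beta_k^2},\quad C=\frac{3\rho+1}{\chi}+\frac{\rho\theta}{\zeta}.\tag{6}$$

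Next, let $F_k=h+g_{\beta_k}(\cdot,\dot y_k)$. By (3), $\nabla F_k(u_k)=\nabla h(u_k)+A_k^*y_k^\star$, so Step 1 gives

$$y_k^\star\in\partial g(w_k)\quad\text{and}\quad G_k-\nabla F_k(u_k)\in\partial f(u_{k+1}).\tag{7}$$

The second inclusion and the $(1/\gamma_k)$-Lipschitz continuity of $\nabla F_k$ yield, respectively,

$$\begin{aligned}f(u_{k+1})&\le f(u_k)-\langle\nabla F_k(u_k)\mid u_{k+1}-u_k\rangle-d_k^2,\\ F_k(u_{k+1})&\le F_k(u_k)+\langle\nabla F_k(u_k)\mid u_{k+1}-u_k\rangle+\tfrac12d_k^2.\end{aligned}$$

Add these inequalities and pass from $f+F_k$ to $\varphi$ by (4), with $(\beta,\dot y)=(\beta_k,\dot y_k)$. At $u_k$ we use the lower bound, where $w=w_k$. At $u_{k+1}$ we use the upper bound, where $w=z_{k+1}$. Together with (6), this gives

$$\varphi(u_{k+1})+\tfrac12d_k^2+\frac1{2\beta_k}\|a_k-w_k\|^2\le\varphi(u_k)+2\kappa C\beta_ks_k+\tfrac12C^2\beta_ks_k^2.\tag{8}$$

We have $2\kappa C\beta_ks_k\le s_k^2/16+16\kappa^2C^2\beta_k^2$, and $C^2\beta_k/2\le1/16$ for all large $k$. For such $k$, the last two terms of (8) add up to at most $\frac18(d_k^2+d_{k-1}^2)+K\beta_k^2$, where $K=16\kappa^2C^2+\frac18$. Define

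$$V_k=\varphi(u_k)+\tfrac18d_{k-1}^2+K\sum_{j\ge k}\beta_j^2,$$

which is finite because $u_k\in\operatorname{dom}f$ and $\alpha>1/2$. Then, for all large $k$,

$$V_{k+1}+\tfrac14d_k^2+\frac1{2\beta_k}\|a_k-w_k\|^2\le V_k.$$

Since $V_k\ge\inf\varphi$, the sequence $(V_k)$ converges and the series in (i) is finite. In particular $V_k-\varphi(u_k)\to0$, so $(\varphi(u_k))$ converges.

(ii) Let $S$ be the sum of the series in (i). Some term with index $k\in\{1,\dots,N\}$ is at most $S/N$. For this $k$ we have $\|a_k-w_k\|^2/\beta_k\le2S/N$. If $\gamma_k\ge\gamma_N$, we also have $\|G_k\|^2=d_k^2/\gamma_k\le S/(N\gamma_N)$.

(iii) Let $\bar u$ be a strong cluster point. We claim that

$$\liminf_{k\to\infty}\big(\|u_k-\bar u\|+\|G_k\|\big)=0.\tag{9}$$

Otherwise, there are $\delta>0$ and $k_0$ such that $\|u_k-\bar u\|+\|G_k\|\ge2\delta$ for all $k\ge k_0$. By (i), we can choose $m\ge k_0$ with

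$$\|u_m-\bar u\|+\frac1\delta\sum_{k\ge m}d_k^2\le\delta.$$

Whenever $k\ge m$ and $\|u_k-\bar u\|\le\delta$, we have $\|G_k\|\ge\delta$, and therefore

$$\delta\gamma_k\le\|u_{k+1}-u_k\|\le d_k^2/\delta.$$

By induction, the right inequality and the choice of $m$ give $\|u_k-\bar u\|\le\delta$ for every $k\ge m$. Hence $\sum_{k\ge m}\gamma_k\le\delta^{-2}\sum_{k\ge m}d_k^2<+\infty$, a contradiction. This proves (9).

By (9) and $\|y_k^\star\|\le\kappa$, there is a subsequence along which $u_k\to\bar u$, $G_k\to0$, and $y_k^\star$ converges weakly to some $\bar v$. Along it, $u_{k+1}\to\bar u$ because $\gamma_k<1/L_h$, and $w_k\to c(\bar u)-b$ by (i). Moreover $A_k\to\nabla c(\bar u)$ in operator norm, so $\nabla F_k(u_k)$ converges weakly to $\nabla h(\bar u)+\nabla c(\bar u)^*\bar v$.

The subdifferential of a proper lower semicontinuous convex function has a sequentially closed graph for strong convergence of the points and weak convergence of the subgradients. Passing to the limit in (7) thus gives $\bar v\in\partial g(c(\bar u)-b)$ and $-\nabla h(\bar u)-\nabla c(\bar u)^*\bar v\in\partial f(\bar u)$, which is (2). $\square$

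The condition $\sum_k\gamma_k=+\infty$ does not appear in [10]. On the following instance, the conclusion of (iii) fails for every admissible sequence of step sizes that violates it.

**Example 4.2** Let $\mathcal X=\mathcal Y=Z=Y=\mathbb R$, $b=0$, $f=0$, and

$$g(w)=w,\qquad c(u)=2u+\sin u,\qquad h(u)=\sin u-2u.$$

Then $\varphi(u)=2\sin u$ is bounded below, the stationary points are the zeros of $\cos$, and we can take $\kappa=\mu_c=\zeta=L_h=L_\beta=1$. Choose any $\theta\ge1$, $\chi>\sqrt{48}$ and $\gamma_k\in\,]0,1/2[$. Set $u_0=0$, $\dot y_0=1$ and $\sigma_k=\beta_k/(\chi\theta)$. Since $\operatorname{prox}_{\beta g}(x)=x-\beta$, induction gives

$$w_k=a_k,\qquad z_{k+1}=a_{k+1},\qquad y_k^\star=\dot y_k=1,\qquad u_{k+1}=u_k-2\gamma_k\cos u_k.$$

The first line of (5) holds because $\sqrt{\gamma_k}\le\theta$. The second holds because its left-hand side is $|\cos u_k-\cos u_{k+1}|\le|u_{k+1}-u_k|$. The left-hand side of the third is zero. Finally, $\sigma_k/\sigma_{k+1}\le2<2\chi/3$. All hypotheses of [10, Theorem 4.2] are therefore satisfied.

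Suppose that $\sum_k\gamma_k<+\infty$, for instance $\gamma_k=2^{-k-2}$. Then $(u_k)$ converges to some $\bar u$. From $|\cos u_{k+1}|\ge(1-2\gamma_k)|\cos u_k|$ we get

$$|\cos\bar u|\ge\prod_{k\in\mathbb N}(1-2\gamma_k)>0,$$

so $\bar u$ is not stationary.

**Remark 4.3** When $c$ is Lipschitz continuous, say with constant $M$, the usual choice of step sizes meets the conditions in both (ii) and (iii). Indeed, $\operatorname{Id}-\operatorname{prox}_{\beta g}$ is nonexpansive, so (3) allows $L_\beta=\kappa\mu_c+M^2/\beta$. For fixed $\eta\in\,]0,1[$, the sequence $\gamma_k=\eta/(L_{\beta_k}+L_h)$ is then nonincreasing and bounded below by a positive multiple of $\beta_k$. It is not summable because $\alpha<1$.
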